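# The price of distribution-free uncertainty quantification under local differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resampling the iterates of locally private stochastic gradient descent gives confidence intervals at no cost in privacy. Their coverage, however, holds only asymptotically and for one distribution at a time. We determine what it costs to guarantee coverage for every distribution and every sample size. For a quantile, this costs nothing without privacy. Under $\epsilon$-local differential privacy it lengthens the interval, whatever the protocol, and we find the exact factor as the confidence level tends to one. For the median the factor is $q+\sqrt{1-q^2}$, where $q=1/(1+e^\epsilon)$. For convex M-estimation in dimension $d\ge2$, we construct distribution-free confidence sets from any given number of rounds of interaction, and prove that their diameters have optimal order for quantile regression. There, root-$n$ confidence sets need exactly one round more than root-$n$ estimators.

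## 1 Introduction

Local differential privacy (LDP) allows an analyst to learn from people who do not trust the analyst: each record is randomized before it leaves its owner (Warner, 1965; Duchi, Jordan and Wainwright, 2018). The resulting noise is large, which makes uncertainty quantification (UQ) essential.

A standard estimator in this setting is averaged stochastic gradient descent (SGD) with privatized gradients. Dette and Graw (2024) showed that a block bootstrap of its iterates gives asymptotically valid intervals without any further access to the data. Self-normalization serves the same purpose for quantiles (Liu et al., 2023) and quantile regression (Liu and Hu, 2026), and Cai, Hu and Wu (2026) obtain asymptotic anytime-valid quantile inference. These results suggest that UQ is free once a private estimator is available.

Such guarantees do not say how large the sample must be, and the answer depends on the unknown distribution. Without privacy this defect is easily removed for a quantile. Two order statistics form an interval that is valid for every distribution and sample size (Thompson, 1936), and it is asymptotically as short as the normal interval. We ask whether the same is possible under LDP.

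Finite-sample private intervals are known for Gaussian means (Gaboardi, Rogers and Sheffet, 2019), for bounded means (Waudby-Smith, Wu and Ramdas, 2023) and, with a trusted curator, for the median (Drechsler et al., 2021). Aamand et al. (2025) control the rank error of LDP quantile estimates. Steinberger (2024) finds exact efficiency bounds in regular parametric models. Rohde and Steinberger (2020) and Duchi and Ruan (2024) show that total variation governs LDP estimation up to constants. Honest confidence sets can be much larger than estimation errors in nonparametric problems (Low, 1997), and Khan and Randrianarisoa (2026) study this for densities under non-interactive LDP.

The role of interaction was raised by Smith, Thakurta and Upadhyay (2017). Dagan and Feldman (2020) prove one-round lower bounds for convex learning, and Joseph, Mao and Roth (2020) separate numbers of rounds for pointer chasing. Duchi, Ruan and Yun (2018) study rounds of function and gradient queries. None of these works gives the optimal size of a distribution-free LDP confidence set for a quantile or a regression quantile.

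**Our Contribution:** We show that distribution-free UQ has two costs, which appear in the two examples of Dette and Graw (2024).

* *Length.* For every quantile and every $\epsilon$, we find the exact optimal length at high confidence (Theorem 3.1). It is strictly larger than the bootstrap length. LDP-SGD followed by a mixture of binary and ternary randomized responses attains it. A gap also exists at every fixed level above $1/2$ (Theorem 3.2).
* *Interaction.* For every number of rounds, we find the optimal order of the diameter in quantile regression (Theorem 3.3). The construction works for every convex Lipschitz loss and uses one private bit per user.

The lower bounds allow arbitrary messages and repeated queries to the same user.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $|\hat C|$ is the length of an interval, and $\Phi$ is the standard normal distribution function. TV and KL denote total variation distance and Kullback–Leibler divergence. The privacy parameter $\epsilon>0$ is fixed, and

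$$\lambda=e^\epsilon-1,\qquad z_\alpha=\sqrt{2\log(1/\alpha)}.$$

Constants $C$ do not depend on $n$ or on the protocol, and may change from line to line.

## 2 Preliminaries and Background

**M-estimation.** User $i\le n$ holds $X_i$, and the $X_i$ are independent with law $P$. The loss $\ell(\theta,x)$ is convex in $\theta\in\mathbb R^d$ and has a bounded measurable subgradient $g(x,\theta)$. Put

$$L(\theta)=\mathbb E[\ell(\theta,X)-\ell(0,X)],\qquad R(\theta)=\mathbb E\,g(X,\theta).$$

The target is a minimizer $\theta_\star$ of $L$. For the $\tau$-quantile, $0<\tau<1$, we have $g(x,\theta)=\mathbb I\{x\le\theta\}-\tau$. For quantile regression, $X=(W,Y)$ with $W\in\{1\}\times[-1,1]^{d-1}$, and $g(X,\theta)=W(\mathbb I\{Y\le W^T\theta\}-\tau)$.

**Local Differential Privacy.** A $k$-round protocol starts from public randomness $T_0$. In round $j$, user $i$ publishes a possibly empty message with density $q_{ij}(\cdot\mid X_i,T_{j-1})$. Given the data and $T_{j-1}$, these messages are independent. Appending them to $T_{j-1}$ gives the transcript $T_j$. For a transcript $t$ with messages $m_{il}$, write

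$$q_i^j(t,x)=\prod_{l\le j}q_{il}(m_{il}\mid x,t_{l-1}).$$

**Definition 2.1.** The protocol is *$\epsilon$-LDP* if $q_i^j(t,x)\le e^\epsilon q_i^j(t,x')$ for all $i,j,t,x,x'$.

This is differential privacy of the transcript, written in terms of densities. We denote the law of the transcript by $\mathbb P_P$. Unless specified, the number of rounds is unrestricted.

**Definition 2.2.** A set $\hat C$ computed from an $\epsilon$-LDP transcript is *distribution-free at level $1-\alpha$* if $\mathbb P_P(\theta\in\hat C)\ge1-\alpha$ for every $P$ and every minimizer $\theta$ of the corresponding $L$.

**LDP-SGD and the Block Bootstrap.** For a quantile, LDP-SGD applies randomized response to $\mathbb I\{X_i\le\theta_{i-1}\}$, debiases the answer, and takes a gradient step of size $i^{-\gamma}$, where $\gamma\in(1/2,1)$. Suppose $P$ is regular (Assumption A.1), with density $f$ at $\theta_\star$. By Theorem 2 of Polyak and Juditsky (1992), the average $\bar\theta$ of $n$ iterates satisfies

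$$\sqrt n\,f\,(\bar\theta-\theta_\star)\overset d\to N(0,\sigma^2),\qquad \sigma^2=\tau(1-\tau)+e^\epsilon/\lambda^2. \tag{1}$$

See also Theorem 3.1 of Dette and Graw (2024). We measure an interval by its normalized length $\Lambda=\sqrt n\,f\,|\hat C|$. An equal-tailed interval based on a consistent bootstrap of (1) satisfies

$$\Lambda\overset{\mathbb P}\to\Lambda_\alpha:=2\sigma\,\Phi^{-1}(1-\alpha/2),\qquad\text{and}\quad \Lambda_\alpha/z_\alpha\to2\sigma\ \text{ as }\alpha\to0. \tag{2}$$

## 3 Optimal Distribution-Free Confidence Sets

**The price in length.** To certify that an interval contains the quantile, one must show that the mass to its left is below $\tau$ and the mass to its right is below $1-\tau$. Label the observations left of, inside and right of the interval by $1,2,3$. For a short interval near $\theta_\star$, the label probabilities are close to $\pi=(\tau,0,1-\tau)$.

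Put $u=1+\lambda\tau$ and $v=1+\lambda(1-\tau)$, and consider five mechanisms for the label. Each has Fisher information of the form $I_c(\Delta)=\sum_{x=1}^3c_x\Delta_x^2$ at $\pi$, for directions $\Delta$ whose coordinates sum to zero.

| Mechanism | $c=(c_1,c_2,c_3)$ |
|---|---|
| Randomized response for "label 1" | $\sigma^{-2}(1,0,0)$ |
| Randomized response for "label 3" | $\sigma^{-2}(0,0,1)$ |
| Randomized response for "label 2" | $\frac{\lambda^2}{1+\lambda}(0,1,0)$ |
| Report a label, the true one being $e^{\epsilon}$ times as likely as each other one | $\frac{\lambda^2}{3+\lambda}(\frac1u,1,\frac1v)$ |
| Report a label, the true one being $e^{-\epsilon}$ times as likely as each other one | $\frac{\lambda^2}{3+2\lambda}(\frac1v,\frac1{1+\lambda},\frac1u)$ |

Let $\mathcal C$ be the convex hull of these five vectors. Each $c\in\mathcal C$ is realized by choosing one of the mechanisms publicly at random. With $0/0=0$, define

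$$J_1=c_1+\frac{c_2c_3}{c_2+c_3},\qquad J_3=c_3+\frac{c_1c_2}{c_1+c_2},\qquad \kappa_\star=\min_{c\in\mathcal C}\big(J_1^{-1/2}+J_3^{-1/2}\big).$$

Let $Q$ be a mixture attaining this minimum. For an output $y$, put $r_y(x)=Q(y|x)/\sum_{x'}\pi_{x'}Q(y|x')$. For $x=1,3$ define the scores $\phi_x(y)=\langle r_y,\Delta^x\rangle/\sqrt{J_x}$, where

$$\Delta^1=\Big(1,\frac{-c_3}{c_2+c_3},\frac{-c_2}{c_2+c_3}\Big),\qquad \Delta^3=\Big(\frac{-c_2}{c_1+c_2},\frac{-c_1}{c_1+c_2},1\Big).$$

Let $\nu^*=1/(2\max_{x,y}|\phi_x(y)|)$.

> **Algorithm 1** (Certified LDP-SGD for a quantile). Set $\eta=1/(4+z_\alpha)$. All groups of users are disjoint.
>
> 1. Run LDP-SGD on $\lfloor\eta n\rfloor$ users to obtain $\bar\theta$.
> 2. Ask $\lfloor\eta n\rfloor$ users for a randomized response to $\mathbb I\{|X_i-\bar\theta|\le n^{-1/4}\}$. Let $\hat f$ be the debiased mean divided by $2n^{-1/4}$, truncated below at $1/n$.
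> 3. Form groups of sizes $m_0=\lfloor(1-3\eta)n\rfloor$ and $m_j=\lfloor2^{-j}\eta n\rfloor$, $j\ge1$. For each nonempty group put $\alpha_j=2^{-j-1}\alpha$, $\zeta_j=z_{\alpha_j}$, and
> $$L_j=\bar\theta-\frac{\zeta_j+\zeta_j^{3/4}}{\hat f\sqrt{m_jJ_1}},\qquad U_j=\bar\theta+\frac{\zeta_j+\zeta_j^{3/4}}{\hat f\sqrt{m_jJ_3}}.$$
> 4. Each user in group $j$ applies $Q$ to their label relative to $[L_j,U_j]$ and reports the output $y_i$. With $\nu_j=\min(\zeta_j/\sqrt{m_j},\nu^*)$, accept $[L_j,U_j]$ if $\prod_i(1-\nu_j\phi_x(y_i))\ge1/\alpha_j$ for both $x=1$ and $x=3$.
> 5. Return the intersection of the accepted intervals. Return $\mathbb R$ if there is none, or if $\eta n<1$.

**Theorem 3.1.** *Let $P$ satisfy Assumption A.1.*

*(a) For every family $\hat C_{n,\alpha}$ of distribution-free intervals and every $\kappa<\kappa_\star$,*
$$\lim_{\alpha\to0}\limsup_{n\to\infty}\mathbb P_P(\Lambda\le\kappa z_\alpha)=0.$$

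*(b) Algorithm 1 is distribution-free for all $n$ and $\alpha$. It has $\Lambda=O_{\mathbb P}(1)$ for fixed $\alpha$, and for every $\kappa>\kappa_\star$,*
$$\lim_{\alpha\to0}\liminf_{n\to\infty}\mathbb P_P(\Lambda\le\kappa z_\alpha)=1.$$

*(c) For all $\tau$ and $\epsilon$,*
$$\kappa_\star\ \ge\ \lambda^{-1}+\sqrt{4\sigma^2-\lambda^{-2}}\ >\ 2\sigma.$$
*The first inequality is an equality if $|u-v|\le1+1/(2\min(u,v))$. This includes every $\tau$ when $e^\epsilon\le5/2$, and every $\epsilon$ when $\tau=1/2$. For the median,*
$$\frac{\kappa_\star}{2\sigma}=q+\sqrt{1-q^2},\qquad q=\frac1{1+e^\epsilon}.$$

For the next result, let $P_{n,h}$ give mass $\tau-h/\sqrt n$ to $(-\infty,\theta_\star]$ and have the same conditional laws as $P$ on this set and its complement.

**Theorem 3.2.** *Fix $\alpha<1/2$ and let $P$ satisfy Assumption A.1. There are $c,H>0$, depending only on $\alpha,\tau,\epsilon$, such that every sequence of distribution-free intervals satisfies*
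$$\liminf_{n\to\infty}\sup_{|h|\le H}\mathbb E_{P_{n,h}}\Lambda\ge\Lambda_\alpha+c.$$
*Moreover, $\liminf_n\mathbb P_P(\Lambda\ge x)>0$ for every $x<\infty$.*

**Remark 3.1.**

(a) Theorem 3.1(a) holds at each regular $P$, even for protocols designed with knowledge of $P$. Its cause is that emptying a window of mass $n^{-1/2}$ is conspicuous in the raw data but cannot be reliably detected under LDP.

(b) The lower bounds persist if coverage is required only for regular distributions. Each alternative in the proofs is a total variation limit of regular distributions having the relevant point as their quantile.

(c) We do not determine the optimal constant at a fixed level. Algorithm 1 is tuned for $\alpha\to0$.

**The price in interaction.** Now let $d\ge2$ and $s\ge1$. The class $\mathcal P_s$ of Assumption A.2 consists of distributions whose population gradient is $s$-smooth and grows linearly away from $\theta_\star$. The loss itself need not be smooth. Define $a_0=0$ and

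$$a_k=\min\Big\{\frac12,\ \frac{s\,(1+(d-1)a_{k-1})}{2s+d-1}\Big\},\qquad b_k=\frac{1+(d-1)a_{k-1}}{d+1}.$$

Our protocol lets one bit describe, without bias, a user's average gradient on every cell of a grid. The analyst runs SGD on the stored bits and shrinks the grid after each round. In the last round, convexity turns the cell averages into a certificate that is valid for all distributions.

**Theorem 3.3.** *Fix $k\ge1$ and $\alpha<1/3$. There are $C,c>0$ such that the following holds for all large $n$.*

*(a) For any given loss as in Section 2, there are a $k$-round distribution-free set $\hat C$ and a $k$-round $\epsilon$-LDP estimator $\hat\theta$, each using at most one private bit per user, such that for all $P\in\mathcal P_s$,*
$$\mathbb P_P(\operatorname{diam}\hat C>Cn^{-b_k})\le\alpha,\qquad \mathbb P_P(\|\hat\theta-\theta_\star\|>Cn^{-a_k})\le\alpha.$$

*(b) Consider quantile regression, with $M$ large and $\mu$ small in Assumption A.2, depending only on $d,s,\tau$. Every $k$-round distribution-free set and every $k$-round $\epsilon$-LDP estimator satisfy*
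$$\sup_{P\in\mathcal P_s}\mathbb P_P(\operatorname{diam}\hat C>cn^{-b_k})>\alpha,\qquad \sup_{P\in\mathcal P_s}\mathbb P_P(\|\hat\theta-\theta_\star\|>cn^{-a_k})>\alpha.$$

**Remark 3.2.**

(a) Let $s>1$ and $k_\star=\min\{k:a_k=1/2\}$. Solving the recursion shows that $k_\star$ is the least $k$ with $\sum_{j=1}^k\varrho^j\ge(d-1)/2$, where $\varrho=s(d-1)/(2s+d-1)$. It is finite, and equals $\log_sd+O(1)$ as $d\to\infty$. Also, $b_k=1/2$ if and only if $a_{k-1}=1/2$. Thus **root-$n$ estimation takes $k_\star$ rounds, and root-$n$ distribution-free UQ takes exactly $k_\star+1$.**

(b) For $k=1$, the diameter $n^{-1/(d+1)}$ is already forced at linear models with a known smooth error density.

(c) The constants $s,M,\mu$ are used for tuning. A wrong choice affects the diameter but not the coverage.

## 4 Numerical Illustration

The following numbers are evaluations of the formulas above, not simulations.

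**Quantiles:** For the median, the optimal length relative to the bootstrap length (2) is as follows.

| $\epsilon$ | $\to0$ | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| $\kappa_\star/(2\sigma)$ | $(1+\sqrt3)/2$ | 1.30 | 1.23 | 1.11 | 1.02 |

At $\epsilon=1$, the optimal mixture gives weight $0.74$ to the fourth mechanism and $0.13$ to each of the first two. Dividing the users equally between the two endpoint questions would give the factor $\sqrt2$. For $\tau=0.9$ and $\epsilon=1$, the other setting of Dette and Graw (2024), the closed form still applies and the factor is $1.25$.

**Quantile Regression:** For $d=4$, as in that paper, and $s=2$, the optimal orders are as follows.

| Rounds | 1 | 2 | 3 |
|---|---|---|---|
| Estimation error | $n^{-2/7}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Distribution-free diameter | $n^{-1/5}$ | $n^{-13/35}$ | $n^{-1/2}$ |

## References

* Aamand, A., et al. (2025). Lightweight protocols for distributed private quantile estimation. arXiv:2502.02990.
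* Cai, L., Hu, Q., Wu, S. (2026). Asymptotic anytime-valid quantile inference under local differential privacy. arXiv:2609.21338.
* Chernoff, H. (1959). Sequential design of experiments. *Ann. Math. Statist.* 30.
* Dagan, Y., Feldman, V. (2020). Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*.
* Dette, H., Graw, C. (2024). Uncertainty quantification by block bootstrap for differentially private stochastic gradient descent. arXiv:2405.12553.
* Drechsler, J., Globus-Harris, I., McMillan, A., Sarathy, J., Smith, A. (2021). Non-parametric differentially private confidence intervals for the median. arXiv:2106.10333.
* Duchi, J., Jordan, M., Wainwright, M. (2018). Minimax optimal procedures for locally private estimation. *JASA* 113.
* Duchi, J., Rogers, R. (2019). Lower bounds for locally private estimation via communication complexity. *COLT*.
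* Duchi, J., Ruan, F. (2024). The right complexity measure in locally private estimation: it is not the Fisher information. *Ann. Statist.* 52.
* Duchi, J., Ruan, F., Yun, C. (2018). Minimax bounds on stochastic batched convex optimization. *COLT*.
* Gaboardi, M., Rogers, R., Sheffet, O. (2019). Locally private mean estimation: Z-test and tight confidence intervals. *AISTATS*.
* Garivier, A., Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.
* Joseph, M., Mao, J., Neel, S., Roth, A. (2019). The role of interactivity in local differential privacy. *FOCS*.
* Joseph, M., Mao, J., Roth, A. (2020). Exponential separations in local differential privacy. *SODA*.
* Kairouz, P., Oh, S., Viswanath, P. (2015). Secure multi-party differential privacy. *NeurIPS*.
* Kairouz, P., Oh, S., Viswanath, P. (2016). Extremal mechanisms for local differential privacy. *JMLR* 17.
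* Khan, A., Randrianarisoa, T. (2026). Adaptive confidence sets for nonparametric density estimation under local differential privacy. arXiv:2610.15982.
* Liu, Y., Hu, Q. (2026). Locally private online quantile regression: estimation and inference. arXiv:2607.05312.
* Liu, Y., Hu, Q., Ding, L., Kong, L. (2023). Online local differential private quantile inference via self-normalization. *ICML*.
* Low, M. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25.
* Muthukrishnan, S., Nikolov, A. (2012). Optimal private halfspace counting via discrepancy. *STOC*.
* Polyak, B., Juditsky, A. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.
* Rohde, A., Steinberger, L. (2020). Geometrizing rates of convergence under local differential privacy constraints. *Ann. Statist.* 48.
* Smith, A., Thakurta, A., Upadhyay, J. (2017). Is interaction necessary for distributed private learning? *IEEE S&P*.
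* Steinberger, L. (2024). Efficiency in local differential privacy. *Ann. Statist.* 52.
* Thompson, W. (1936). On confidence ranges for the median and other expectation distributions for populations of unknown distribution form. *Ann. Math. Statist.* 7.
* Warner, S. (1965). Randomized response: a survey technique for eliminating evasive answer bias. *JASA* 60.
* Waudby-Smith, I., Wu, Z. S., Ramdas, A. (2023). Nonparametric extensions of randomized response for private confidence sets. *ICML*.

## A Technical assumptions

These assumptions concern only the distributions at which size is evaluated.

**Assumption A.1** (regular quantile). $P$ has a positive Lipschitz density in a neighbourhood of its $\tau$-quantile $\theta_\star$. Its distribution function is denoted by $F$.

**Assumption A.2** (the class $\mathcal P_s$). For fixed $M,\mu>0$:

1. $L$ has a minimizer $\theta_\star\in\Theta=[-1,1]^d$, and $\langle R(\theta),\theta-\theta_\star\rangle\ge\mu\|\theta-\theta_\star\|^2$ on $[-2,2]^d$.
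2. $R$ is $M$-Lipschitz. For every $\theta$ there is a polynomial $\Pi_\theta$ of degree less than $s$ with $\|R(\theta')-\Pi_\theta(\theta')\|\le M\|\theta'-\theta\|^s$ for all $\theta'$.

In particular, $R=\nabla L$, $R(\theta_\star)=0$ and $\mathcal P_s\subset\mathcal P_1$.

## B Proofs of the results in Section 3

The lemmas stated here are proved in Appendix C. The first uses the familiar product structure of transcripts (see Duchi and Rogers, 2019; Joseph et al., 2019). The second specializes the extremal mechanisms of Kairouz, Oh and Viswanath (2016).

**Lemma B.1.** *For an $\epsilon$-LDP protocol with final transcript $T=T_k$, put $r_i(x)=q_i^k(T,x)/\int q_i^k(T,\cdot)\,dP$. For every distribution $P'$:*

1. *$d\mathbb P_{P'}/d\mathbb P_P=\prod_i\int r_i\,dP'$.*
2. *Under $\mathbb P_P$, the factors have mean one, are pairwise uncorrelated, and lie in $[e^{-\epsilon},e^\epsilon]$.*
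3. *$\mathrm{KL}(\mathbb P_P\|\mathbb P_{P'})\le ne^\epsilon\lambda^2\,\mathrm{TV}(P,P')^2$.*

**Lemma B.2.** *The five mechanisms have the stated information. Let*
$$K(\pi)=\{r\in\mathbb R_+^3:\max_x r_x\le e^\epsilon\min_x r_x,\ \langle r,\pi\rangle=1\}.$$
*For every probability measure $\nu$ on $K(\pi)$ with mean $\mathbf 1=(1,1,1)$, there is $c\in\mathcal C$ such that $\int\langle r,\Delta\rangle^2d\nu\le I_c(\Delta)$ whenever $\sum_x\Delta_x=0$.*

### B.1 Proof of Theorem 3.1(a)

We use a max–min change of measure in the tradition of Chernoff (1959) and Garivier and Kaufmann (2016). To handle arbitrary interaction, we show that the users' realized likelihoods asymptotically form a single private mechanism.

*Reduction to fixed endpoints.* Write $z=z_\alpha$ and $t=z/\sqrt n$, and fix $\kappa'\in(\kappa,\kappa_\star)$. For $a,b>0$ and large $n$, define $L_a,U_b$ by $F(L_a)=\tau-at$ and $F(U_b)=\tau+bt$. Then $f(\theta_\star-L_a)/t\to a$ and $f(U_b-\theta_\star)/t\to b$.

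Let $a$ range over a finite grid in $(0,\kappa')$ of mesh less than $(\kappa'-\kappa)/2$, and put $b=\kappa'-a$. For large $n$, any interval that contains $\theta_\star$ and has $\Lambda\le\kappa z$ lies in one of the intervals $(L_a,U_b)$. Since $\mathbb P_P(\theta_\star\notin\hat C)\le\alpha$, it suffices to bound the probability of $E=\{\hat C\subset(L_a,U_b)\}$ for one such pair.

*Alternatives.* Put
$$\mathcal H=\{a(1,-x,x-1):0\le x\le1\}\cup\{b(x-1,-x,1):0\le x\le1\}.$$
For each $c\in\mathcal C$ we have $\min_{\mathcal H}I_c=\min(a^2J_1,b^2J_3)<1$, because $a+b<\kappa_\star$. By compactness there are a finite $\mathcal H_0\subset\mathcal H$ and $\delta>0$ with
$$\max_{c\in\mathcal C}\min_{\Delta\in\mathcal H_0}I_c(\Delta)\le1-3\delta. \tag{3}$$

The labels relative to $(L_a,U_b)$ have probabilities $\pi^n=(\tau-at,(a+b)t,1-\tau-bt)$. Let $P_\Delta$ have label probabilities $\pi^n+t\Delta$ and the same conditional laws given the label as $P$. For $\Delta\in\mathcal H$ and large $n$, this is a probability distribution with $L_a$ or $U_b$ as a $\tau$-quantile. Hence $\mathbb P_{P_\Delta}(E)\le\alpha$.

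*Likelihood ratios.* Let $\bar r_i\in K(\pi^n)$ be the vector of averages of $r_i$ under the three conditional laws. By Lemma B.1,
$$\log\frac{d\mathbb P_{P_\Delta}}{d\mathbb P_P}=\sum_i\log(1+t\langle\bar r_i,\Delta\rangle)=t\sum_i\langle\bar r_i,\Delta\rangle-\frac{z^2}{2n}\sum_i\langle\bar r_i,\Delta\rangle^2+O\Big(\frac{z^3}{\sqrt n}\Big).$$
The same lemma gives $\mathbb E_P\|\sum_i(\bar r_i-\mathbf 1)\|^2\le Cn$, which has two consequences.

First, the linear term is at least $-\delta z^2/4$ for all $\Delta\in\mathcal H_0$, except with probability $C/z^2$. Here $C$ does not depend on $\alpha$.

Second, the mean of the empirical measure of $\bar r_1,\dots,\bar r_n$ tends to $\mathbf 1$ in probability. Along a subsequence where this holds almost surely, every weak limit point of these measures is supported on $K(\pi)$ and has mean $\mathbf 1$. Lemma B.2 and (3) therefore show that, with probability tending to one,
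$$\min_{\Delta\in\mathcal H_0}\frac1n\sum_i\langle\bar r_i,\Delta\rangle^2\le1-2\delta.$$

Thus, except with probability $C/z^2+o(1)$, one of the likelihood ratios is at least $e^{-(1-\delta)z^2/2}=\alpha^{1-\delta}$. Changing measure gives
$$\limsup_n\mathbb P_P(E)\le C/z^2+|\mathcal H_0|\,\alpha^{\delta},$$
which tends to zero with $\alpha$. ∎

### B.2 Proof of Theorem 3.1(b)

The vector $\Delta^1$ minimizes $I_c$ among zero-sum vectors with first coordinate one, and the minimum is $J_1$. The associated bilinear form therefore satisfies $I_c(\Delta,\Delta^1)=J_1\Delta_1$ for every zero-sum $\Delta$. The same holds for $\Delta^3$.

Under label probabilities $\pi'$, the output of $Q$ has density $1+\langle r_y,\pi'-\pi\rangle$ relative to its law under $\pi$. Since $\mathbb E_\pi r_y=\mathbf 1$, we obtain
$$\mathbb E_{\pi'}\phi_x=\sqrt{J_x}\,(\pi'_x-\pi_x),\qquad \mathbb E_\pi\phi_x^2=1,\qquad x=1,3. \tag{4}$$

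*Coverage.* Condition on Steps 1 and 2. If $[L_j,U_j]$ misses a $\tau$-quantile, then $\pi'_x\ge\pi_x$ for $x=1$ or $x=3$. The corresponding product in Step 4 is nonnegative and has expectation at most one, as in the betting tests of Waudby-Smith, Wu and Ramdas (2023). By Markov's inequality, the interval is accepted with probability at most $\alpha_j$. Finally, $\sum_j\alpha_j\le\alpha$.

*Length.* Fix $\alpha$ and $j$. For regular $P$ we have $\hat f\to f$ in probability, since its conditional mean before truncation tends to $f$ and its conditional variance is $O(n^{-1/2})$. By (1), $\pi'\to\pi$ in probability and
$$D_x:=\sqrt{m_jJ_x}\,(\pi_x-\pi'_x)\overset d\to N(\zeta_j+\zeta_j^{3/4},V),\qquad V\le J_x\sigma^2/\eta.$$

Conditionally on Steps 1 and 2, a Taylor expansion, (4) and the central limit theorem show that the logarithm of the product is asymptotically $N(\zeta_jD_x-\zeta_j^2/2,\zeta_j^2)$. Acceptance requires it to reach $\zeta_j^2/2$. Consequently, with $C$ independent of $\alpha$ and $j$,
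$$\limsup_n\mathbb P_P([L_j,U_j]\text{ is not accepted})\le2\Phi\Big(-\frac{\zeta_j^{3/4}}{C\sqrt{1+z_\alpha}}\Big).$$

For fixed $\alpha$, this tends to zero as $j\to\infty$, so $\Lambda=O_{\mathbb P}(1)$. For $j=0$, it tends to zero as $\alpha\to0$. The normalized length of $[L_0,U_0]$ converges in probability to $\kappa_\star(\zeta_0+\zeta_0^{3/4})/\sqrt{1-3\eta}$, which is $(1+o(1))\kappa_\star z_\alpha$ as $\alpha\to0$. ∎

### B.3 Proof of Theorem 3.1(c)

Note that $\sigma^2=uv/\lambda^2$ and $u+v=2+\lambda$. Put $\rho=\sqrt{4uv-1}$, so that the claimed bound is $(1+\rho)/\lambda$. Checking the five vertices gives
$$\sigma^2(c_1+c_3)+\lambda^{-2}c_2\le1\qquad(c\in\mathcal C). \tag{5}$$

Suppose $a=J_1^{-1/2}$ and $b=J_3^{-1/2}$ are finite. In the coordinates $(\Delta_1,\Delta_3)$, the matrix of $I_c$ is positive definite and its inverse has diagonal $(a^2,b^2)$. Hence, for some $t\in[0,1)$,
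$$\begin{pmatrix}c_1+c_2&c_2\\c_2&c_2+c_3\end{pmatrix}=\frac1{1-t^2}\begin{pmatrix}a^{-2}&t/(ab)\\t/(ab)&b^{-2}\end{pmatrix}.$$
Insert this in (5), and use $a^{-2}+b^{-2}\ge2/(ab)$ and then Cauchy–Schwarz:
$$ab\ge\frac{2\sigma^2(1-t)+\lambda^{-2}t}{1-t^2}=\frac1{2\lambda^2}\Big(\frac{\rho^2}{1+t}+\frac1{1-t}\Big)\ge\frac{(1+\rho)^2}{4\lambda^2}.$$
Thus $a+b\ge(1+\rho)/\lambda>\sqrt{1+\rho^2}/\lambda=2\sigma$.

For equality, put $x=(\rho-1)/(\rho(\rho+1))$. Give the first, second and fourth mechanisms the weights
$$\tfrac{1-x}2-xv,\qquad\tfrac{1-x}2-xu,\qquad(3+\lambda)x.$$
These sum to one. They are nonnegative exactly when $\rho\le1+2\min(u,v)$, which is the stated condition. The mixture has
$$c=\frac{\lambda^2}{\rho(\rho+1)}(2,\rho-1,2),\qquad J_1=J_3=\frac{4\lambda^2}{(1+\rho)^2},$$
as required.

With $y=\lambda\min(\tau,1-\tau)$, the condition reads $\lambda\le1+2y+1/(2+2y)$, and the right side is at least $3/2$. For the median, $u=v=1/(2q)$, which gives the last formula. ∎

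### B.4 Proof of Theorem 3.2

Fix $H$. The quantile $\theta_h$ of $P_{n,h}$ satisfies $\sqrt nf(\theta_h-\theta_\star)=h+o(1)$ uniformly for $|h|\le H$.

*Long intervals have positive probability.* Given $x>0$, form $P'$ from $P_{n,h}$ by moving the mass of $(\theta_h,\theta_h+x/(f\sqrt n))$ one unit to the right. Both endpoints are quantiles of $P'$, so $\mathbb P_{P'}(\Lambda\ge x)\ge1-2\alpha$. For large $n$, Lemma B.1 gives $\mathrm{KL}(\mathbb P_{P'}\|\mathbb P_{P_{n,h}})\le4e^\epsilon\lambda^2x^2$. By data processing,
$$\mathbb P_{P_{n,h}}(\Lambda\ge x)\ge p_x:=\exp\Big(-\frac{4e^\epsilon\lambda^2x^2+\log2}{1-2\alpha}\Big). \tag{6}$$
Taking $h=0$ proves the second assertion.

*Reduction to a normal shift.* We use the optimality of randomized response for binary inputs (Kairouz, Oh and Viswanath, 2015), whose proof is short here. The averages of $q_i^k(t,\cdot)$ on the two sides of $\theta_\star$ form a nonnegative combination of $(e^\epsilon,1)$ and $(1,e^\epsilon)$. Multiplying over the users gives
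$$\mathbb P_{P_{n,h}}=\sum_{j=0}^n\binom nj\omega_h^j(1-\omega_h)^{n-j}\,\mathbb K_j,\qquad\omega_h=\frac{u-\lambda h/\sqrt n}{2+\lambda},$$
with nonnegative measures $\mathbb K_j$ that do not depend on $h$. Each has mass one, by linear independence of the Bernstein polynomials.

The transcript is thus a randomization of a binomial variable. By the local limit theorem it is, up to $o(1)$ in total variation uniformly in $|h|\le H$, a randomization of $\xi\sim N(h,\sigma^2)$.

Give $h$ the uniform prior on $[-H,H]$. The posterior given $\xi$ is $N(\xi,\sigma^2)$ truncated to $[-H,H]$. Its expected total variation distance $\delta_H$ from the untruncated law tends to zero as $H\to\infty$. The set $\{h:\theta_h\in\hat C\}$ has diameter at most $\Lambda+o(1)$. With $G(x)=2\Phi(x/(2\sigma))-1$, coverage therefore implies
$$1-\alpha\le\mathbb E\,G(\Lambda)+\delta_H+o(1),$$
where the expectation includes the prior.

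The function $G$ is concave on $[0,\infty)$, is at most one, and satisfies $G(\Lambda_\alpha)=1-\alpha$. Let $x$ be the point where its tangent at $\Lambda_\alpha$ reaches 2. Then
$$G(\Lambda)+\mathbb I\{\Lambda\ge x\}\le1-\alpha+G'(\Lambda_\alpha)(\Lambda-\Lambda_\alpha).$$
Together with (6), this gives $G'(\Lambda_\alpha)(\mathbb E\Lambda-\Lambda_\alpha)\ge p_x-\delta_H-o(1)$. Choose $H$ with $\delta_H\le p_x/2$. ∎

### B.5 Proof of Theorem 3.3(a)

From now on, $p=d-1\ge1$. For a cube $D$ of side $h$ and centre $t_D$, define
$$g_D(x)=\operatorname{avg}_{t\in D}g(x,t),\qquad\chi_D(x)=h^{-1}\operatorname{avg}_{t\in D}\langle g(x,t),t-t_D\rangle.$$

**Lemma B.3.** *Partition a cube of side $2^Jh$ into cells of side $h$. One $\epsilon$-LDP bit, together with public randomness, gives unbiased estimators of $g_D(x)$ and $\chi_D(x)$ for all cells simultaneously. Each has second moment at most $C2^{Jp}$.*

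Given a centre $\theta^0\in\Theta$, numbers $\delta,h>0$ and $A\ge s$, apply this mechanism on the smallest cube centred at $\theta^0$ whose side $2^Jh$ is at least $2\delta+2Ah$. An average of $m$ reports then has variance at most $C\omega^2$, where
$$\omega^2=(A+\delta/h)^p/m.$$

**Lemma B.4.** *From $m$ such reports one can compute $\tilde\theta\in\Theta$ with $\|\tilde\theta-\theta^0\|\le\delta$ and the following property. If $P\in\mathcal P_s$ and $\|\theta^0-\theta_\star\|\le\delta$, then*
$$\mathbb E\|\tilde\theta-\theta_\star\|^2\le C_1(h^{2s}+\omega^2),$$
*where $C_1$ does not depend on $A,\delta,h,m$.*

*Estimation.* Use $m=\lfloor n/(2k)\rfloor$ new users per round, starting from $\theta^0=0$ and $\delta=\sqrt d$. In round $j$, centre the cube at the previous estimate and take $A=s$, $\delta=Cn^{-a_{j-1}}$ and $h=n^{-a_j/s}$. Since $a_j\le1/2$ and $a_j(2+p/s)\le1+pa_{j-1}$, we have $h^{2s}+\omega^2=O(n^{-2a_j})$. Induction and Markov's inequality give error $O(n^{-a_j})$ after $j$ rounds, with any prescribed failure probability.

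*The confidence set.* Run $k-1$ rounds in this way. For $P\in\mathcal P_s$, this gives a centre $\theta^0$ within $\delta=Cn^{-a_{k-1}}$ of $\theta_\star$, except with probability $\alpha/3$. With $C_1$ from Lemma B.4 for $s=1$, put
$$A_0=\sqrt{6C_1/\alpha},\qquad A_1=\sqrt d+(3M\sqrt d+7)/\mu,\qquad A=A_0+A_1.$$

In round $k$, collect $2m$ reports with $h=Bn^{-b_k}$. Since $b_k\le1/2$ and $(2+p)b_k=1+pa_{k-1}$, the ratio $\omega/h$ is as small as we wish, uniformly in $n$, when the constant $B$ is large. In particular, we take $\omega\le h$.

Compute $\tilde\theta$ from the first $m$ reports, using Lemma B.4 with $s=1$. Let $\mathcal N$ consist of the cells that meet the ball of radius $Ah$ around $\tilde\theta$. There are at most $(2A+2)^d$ of them, and they cover this ball. Average the other $m$ reports to get $\bar g_D$ and $\bar\chi_D$, and set
$$\hat C=\big\{\theta:\ \langle\bar g_D,t_D-\theta\rangle+h\bar\chi_D\ge-h(\|t_D-\theta\|+h)\ \text{ for all }D\in\mathcal N\big\}.$$

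*Coverage.* Let $E$ be the event that all $\bar g_D$ and $\bar\chi_D$, $D\in\mathcal N$, are within $h$ of their means. For $B$ large, Chebyshev's inequality gives $\mathbb P_P(E)\ge1-\alpha/3$ for *every* $P$. On $E$, the left side in the definition of $\hat C$ is within $h(\|t_D-\theta\|+h)$ of
$$\Gamma_D(\theta)=\operatorname{avg}_{t\in D}\langle R(t),t-\theta\rangle.$$
If $\theta$ minimizes $L$, then $\langle R(t),t-\theta\rangle\ge L(t)-L(\theta)\ge0$. So $\hat C$ contains all minimizers on $E$.

*Diameter.* Let $P\in\mathcal P_s$. With probability at least $1-\alpha$, both $E$ and $\|\tilde\theta-\theta_\star\|\le A_0h$ hold. Take $n$ so large that $A_1h\le1$, and consider $\theta$ with $\|\theta-\theta_\star\|\ge2A_1h$.

Let $e$ be the unit vector from $\theta_\star$ towards $\theta$. Put $t_0=\theta_\star+A_1he$ and $r=\|\theta-t_0\|\ge A_1h$. Some $D\in\mathcal N$ contains $t_0$. For $t\in D$,
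$$\langle R(t),e\rangle\ge(\mu A_1-M\sqrt d)h,\qquad\|R(t)\|\le M(A_1+\sqrt d)h\le2Mr.$$
Writing $t-\theta=(t-t_0)-re$ gives
$$\Gamma_D(\theta)\le-rh(\mu A_1-3M\sqrt d)\le-7rh.$$
Membership in $\hat C$ would require $\Gamma_D(\theta)\ge-2h(\|t_D-\theta\|+h)\ge-6rh$. Hence $\operatorname{diam}\hat C\le4A_1h$. ∎

### B.6 Proof of Theorem 3.3(b)

We build nested perturbations, of which each round can locate only one. Nested constructions were used for oracle queries by Duchi, Ruan and Yun (2018). Here each perturbation has to be hidden from all bounded functions of the data.

*Scales.* Put $s_l=s$ and $\beta_l=a_l$ for $l<k$. Put $(s_k,\beta_k)=(1,b_k)$ for confidence sets, and $(s_k,\beta_k)=(s,a_k)$ for estimators. First suppose $\beta_k<1/2$. Then all $\beta_l<1/2$, and the recursion gives
$$(2+p/s_l)\beta_l=1+p\beta_{l-1},\qquad\beta_l/s_l>\beta_{l-1}\qquad(1\le l\le k).$$

Fix a smooth function $\Psi$ that is supported in $[-1,1]$, equals one on $[-1/2,1/2]$, and satisfies $\int y^i\Psi(y)\,dy=0$ for $0\le i<d$. The moments can be adjusted by bumps supported in $(1/2,1)$. Then $\psi=\Psi'$ satisfies $|\hat\psi(\omega)|^2\le C|\omega|^p$ for all $\omega$.

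With $A=4d(1+\|\psi\|_\infty)$ and a large constant $B$, let $\delta_l=\frac12(Bn)^{-\beta_l}$ and $h_l=A\delta_l^{1/s_l}$. For large $n$,
$$A\delta_l\le h_l\le\delta_{l-1},\qquad\delta_l^2(h_l/\delta_{l-1})^p\le\frac C{Bn}, \tag{7}$$
where $C$ does not depend on $B$.

*Distributions.* Let $W=(1,W')$ with $W'$ uniform on $[-1,1]^p$. Fix a smooth, compactly supported density $f_0$ that equals a positive constant on $[-2,2]$ and whose distribution function satisfies $F_0(0)=\tau$. Let $U_0,\dots,U_k$ be independent and uniform on $[-1,1]^d$, and put $\vartheta_j=\sum_{l=0}^j\delta_lU_l\in\Theta$. Define $P_j$ by
$$P_j(Y\le y\mid W=w)=F_0(y-w^T\vartheta_0)-f_0(0)\sum_{l=1}^j\delta_l\,w^TU_l\,\Psi\Big(\frac{y-w^T\vartheta_{l-1}}{h_l}\Big). \tag{8}$$

Since $d\delta_l+h_{l+1}<h_l/2$, the support of summand $l+1$ lies where summand $l$ is constant in $y$. The derivatives of the summands therefore have disjoint supports. These lie within distance $1/2$ of $w^T\vartheta_0$, and the density changes there by at most $f_0(0)/4$. So (8) is a distribution function.

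At $y=w^T\vartheta_j$, all factors $\Psi$ equal one and (8) equals $\tau$. Thus $\vartheta_j$ is the minimizer under $P_j$. The conditional density is at least $f_0(0)/2$ within distance one of $w^T\vartheta_j$, and $\mathbb EWW^T\succeq I/3$. Hence, with $\xi=\theta-\vartheta_j$ and $\theta\in[-2,2]^d$,
$$\langle R(\theta),\xi\rangle\ge\frac{f_0(0)}2\,\mathbb E\big[|W^T\xi|\min(|W^T\xi|,1)\big]\ge\frac{f_0(0)}{18d}\|\xi\|^2.$$

The conditional densities are uniformly bounded, so $R$ is Lipschitz. This suffices when $s=1$. When $s>1$ we have $k\le k_\star$, and each summand with $s_l=s$ has order-$s$ Taylor remainder constant at most $C\delta_lh_l^{-s}\le C$. Therefore $P_{k-1}\in\mathcal P_s$ for suitable $M,\mu$. In the case of estimators, also $P_k\in\mathcal P_s$.

**Lemma B.5.** *Let $\mathbb M_j$ be the joint law of $(U_0,\dots,U_k)$ and the transcript of a $k$-round $\epsilon$-LDP protocol, when the data have law $P_j$. Then $\mathrm{TV}(\mathbb M_{k-1},\mathbb M_k)\le C/\sqrt B$.*

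If instead $\beta_k=1/2$, let $P_{k-1}$ and $P_k$ be the linear models with error density $f_0$ and parameters $\vartheta_{k-1}=0$ and $\vartheta_k=\delta_kU_k$. Both belong to $\mathcal P_s$. The same total variation bound follows from Lemma B.1 and Pinsker's inequality.

*Conclusion.* Put $\zeta=1/3-\alpha$, and choose $B$ so that the total variation distance is at most $\zeta$. Suppose $\hat C$ has coverage $1-\alpha$ under every $P_{k-1}$ and $P_k$. Under $\mathbb M_{k-1}$, with probability at least $1-2\alpha-2\zeta=1/3$, it contains both $\vartheta_{k-1}$ and $\vartheta_k$, and $\|U_k\|\ge\zeta$. Its diameter is then at least $\zeta\delta_k$. This proves the bound for confidence sets.

If an estimator had error at most $\zeta\delta_k/3$ with probability $1-\alpha$ throughout $\mathcal P_s$, the ball of that radius around it would contradict the same conclusion. ∎

## C Proofs of Lemma B.1 – Lemma B.5

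### C.1 Proof of Lemma B.1

If the users have independent data with laws $P^{(1)},\dots,P^{(n)}$, the transcript has density $\prod_i\int q_i^k(t,\cdot)\,dP^{(i)}$. By privacy, the set where it is positive does not depend on these laws. This proves part 1, and shows that $\mathbb E_P\prod_i\int r_i\,dP^{(i)}=1$.

Take $P^{(i)}=P'$ for one or two users and $P^{(i)}=P$ for the others. This gives the moment statements in part 2. The bounds follow from privacy and $\int r_i\,dP=1$.

The oscillation of $r_i$ is at most $\lambda$. So $S_i=\int r_i\,d(P'-P)$ is centred and satisfies $|S_i|\le\lambda\,\mathrm{TV}(P,P')$. Part 3 follows from $-\log(1+S_i)\le-S_i+S_i^2/(1+S_i)$. ∎

### C.2 Proof of Lemma B.2

Every $r\in K(\pi)$ is a multiple of a point of $[1,e^\epsilon]^3$, and hence a nonnegative combination of the vectors $\mathbf 1+\lambda\mathbf 1_S$. Only the six nonempty proper subsets $S$ are needed, since complementary sets add up to a constant vector. So $K(\pi)$ is the convex hull of the points
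$$r_S=\frac{\mathbf 1+\lambda\mathbf 1_S}{1+\lambda\pi(S)}.$$

Splitting each $r$ into these points preserves the mean of $\nu$. By Jensen's inequality, it does not decrease any of the integrals in question. Write the resulting masses as $w_S(1+\lambda\pi(S))$. The mean condition says that $Q(S|x)=w_S(1+\lambda\mathbf 1_S(x))$ is a mechanism. Its information is
$$\sum_Sw_S(1+\lambda\pi(S))\langle r_S,\Delta\rangle^2=\lambda^2\sum_S\frac{w_S\,\Delta(S)^2}{1+\lambda\pi(S)}. \tag{9}$$

The mean condition also implies that $\sum_Sw_S\mathbf 1_S$ is constant. Thus $w_{\{x\}}-w_{\{x\}^c}$ does not depend on $x$. After subtracting the common weight from each complementary pair, what remains is uniform on the singletons or uniform on the pairs. Hence $Q$ is a mixture of the five mechanisms.

In these mechanisms the nonzero weights are $1/(2+\lambda)$ for the first three, $1/(3+\lambda)$ for the fourth, and $1/(3+2\lambda)$ for the fifth. Substitution in (9) gives the table. ∎

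### C.3 Proof of Lemma B.3

Fix $x$, and let $\mathcal D_l$ be the partition of the cube into $2^{ld}$ equal subcubes. We claim that
$$\sum_{D\in\mathcal D_l}\operatorname{avg}_D\|g-g_D\|^2\le C2^{lp}. \tag{10}$$
By scaling and mollification, assume that the cube is $[0,1]^d$ and the loss is smooth. Boundedness of $g$, the $L^1$ Poincaré inequality and convexity bound each term by $C2^{-l}\operatorname{avg}_D\operatorname{tr}\nabla^2\ell$. The sum is therefore at most $C2^{lp}\int_{[0,1]^d}\operatorname{div}g$. This integral is bounded by the divergence theorem, which proves (10).

Let $V_0$ be the average of $g$ over the whole cube. For $1\le l\le J$, let $V_l$ list the differences $g_D-g_{\mathrm{parent}(D)}$ for $D\in\mathcal D_l$. Let $V_{J+1}=(\chi_D)_{D\in\mathcal D_J}$. Note that $\chi_D$ is unchanged when $g$ is replaced by $g-g_D$. By (10) and Jensen's inequality, $\|V_l\|\le B_l:=C2^{lp/2}$. Since $p\ge1$, we have $B:=\sum_lB_l\le C2^{Jp/2}$.

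Append one coordinate to each $V_l$ so that its norm is exactly $B_l$. We now use a Gaussian version of the hemisphere mechanism of Duchi, Jordan and Wainwright (2018). Publicly draw a level $l$ with probability $B_l/B$, and a standard normal vector $\xi$ of the matching dimension. The user reports a randomized response $b\in\{\pm1\}$ to $\operatorname{sign}\langle V_l,\xi\rangle$. Put
$$\hat V_l=\sqrt{\frac\pi2}\;\frac{e^\epsilon+1}{e^\epsilon-1}\,B\,b\,\xi,$$
and estimate all other levels by zero.

Since $\mathbb E[\xi\operatorname{sign}\langle V_l,\xi\rangle]=\sqrt{2/\pi}\,V_l/B_l$, every level is estimated without bias. Summing along the ancestors of a cell estimates $g_D$, and level $J+1$ estimates $\chi_D$. Only one level contributes, so the second moments are at most $CB^2$. ∎

### C.4 Proof of Lemma B.4

Let $N=\lceil s\rceil\le2^J$. A univariate polynomial of degree less than $N$ is determined by its averages over $N$ adjacent intervals, because vanishing averages force $N$ zeros. By taking tensor products, the value of a polynomial of degree less than $s$ at $\theta$ is a linear combination of its averages over a block of $N^d$ cells containing $\theta$. By scaling, the coefficients are bounded independently of $h$.

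Apply these coefficients to the cell estimates of user $i$. This defines $\hat g_i(\theta)$ throughout the cube. By Assumption A.2 and Lemma B.3,
$$\|\mathbb E\hat g_i(\theta)-R(\theta)\|\le b:=Ch^s,\qquad\mathbb E\|\hat g_i(\theta)\|^2\le V:=C(A+\delta/h)^p.$$

Run SGD from $\theta^0$ with gradients $\hat g_i(\theta_{i-1})$ and steps $\eta_i=2/(\mu(i+1))$. After each step, project onto $\{\theta\in\Theta:\|\theta-\theta^0\|\le\delta\}$. This uses only the stored reports. The mean squared errors $e_i$ satisfy
$$e_i\le(1-\mu\eta_i)e_{i-1}+\eta_ib^2/\mu+\eta_i^2V.$$
Subtract $b^2/\mu^2$, multiply by $i(i+1)$ and sum over $i$. This gives $e_m\le b^2/\mu^2+4V/(\mu^2m)$. Take $\tilde\theta=\theta_m$. ∎

### C.5 Proof of Lemma B.5

*Step 1: a bounded function detects little of a randomly placed perturbation.* Let $|q|\le1$, $0<h\le\delta$ and $\vartheta\in\mathbb R^d$. Let $U$ be uniform on $[-1,1]^d$, and write $w=(1,w')$. We claim that
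$$\mathbb E\Big(\int_{[-1,1]^p}\int q(w',y)\,\frac1h\,\psi\Big(\frac{y-w^T(\vartheta+\delta U)}h\Big)dy\,dw'\Big)^2\le C\Big(\frac h\delta\Big)^p. \tag{11}$$
This is the classical smoothing property of the Radon transform. The related discrepancy bounds for halfspaces were applied to privacy by Muthukrishnan and Nikolov (2012).

Substituting $y\mapsto w^T\vartheta+\delta y$ reduces (11) to the case $\vartheta=0$, $\delta=1$. We may then set $q=0$ for $|y|>d+1$ and for $w'\notin[-1,1]^p$, so that $\|q\|_2\le C$. Denote the double integral at $U=(t,t')$ by $H(t,t')$. Its Fourier transform in $t$ is
$$\hat\psi(-h\omega)\int\hat q(w',\omega)\,e^{i\omega\langle w',t'\rangle}dw',$$
where $\hat q$ is the transform in $y$. Plancherel's identity, first in $t$ and then in $t'$, gives
$$\int_{\mathbb R^d}H^2=C\iint|\hat\psi(-h\omega)|^2\,|\omega|^{-p}\,|\hat q(w',\omega)|^2\,dw'\,d\omega\le Ch^p.$$
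This proves (11).

*Step 2: a transcript that lags behind the perturbations.* Under data law $P$, the messages of round $j$ are independent given $T_{j-1}$. Fix a data point $x_0$. For user $i$ and a possible message $m$, put
$$r=\frac{q_i^{j-1}(T_{j-1},\cdot)}{q_i^{j-1}(T_{j-1},x_0)},\qquad r_m=r\,\frac{q_{ij}(m\mid\cdot,T_{j-1})}{q_{ij}(m\mid x_0,T_{j-1})}.$$
Both functions take values in $[e^{-\epsilon},e^\epsilon]$.

Let $\nu$ be the law of the message when the user holds $x_0$. Under $P$, the message has $\nu$-density $\int r_m\,dP/\int r\,dP$, which is bounded above and away from zero. Bounding KL by $\chi^2$, the divergence between its conditional laws under $P$ and $P'$ is at most
$$C\int\Big(\int r_m\,d(P'-P)\Big)^2\nu(dm)+C\Big(\int r\,d(P'-P)\Big)^2. \tag{12}$$

Define an auxiliary law $\mathbb Q$ as follows. Draw $U_0,\dots,U_k$ and $T_0$. Then, for each $j$, draw round $j$ from its conditional law given $T_{j-1}$ under the data law $P_{j-1}$. Under $\mathbb Q$, the transcript $T_{j-1}$ depends on the $U_l$ only through $U_0,\dots,U_{j-2}$. So for $l\ge j$, the variable $U_{l-1}$ remains uniform given $T_{j-1}$ and all the other $U$'s.

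By (8), the signed measure $P_l-P_{l-1}$ has density
$$-2^{-p}f_0(0)\,\delta_l\,w^TU_l\;\frac1{h_l}\,\psi\Big(\frac{y-w^T(\vartheta_{l-2}+\delta_{l-1}U_{l-1})}{h_l}\Big),\qquad\vartheta_{-1}=0.$$
Apply (11) conditionally, absorbing the bounded factor $w^TU_l$ into $q$. By (7), the $\mathbb Q$-expectation of (12) with $P'-P$ replaced by $P_l-P_{l-1}$ is at most $C/(Bn)$, for every $l\ge j$.

For $k'\in\{k-1,k\}$, the difference $P_{k'}-P_{j-1}$ is a sum of at most $k$ such terms. The chain rule over $n$ users and $k$ rounds therefore gives $\mathrm{KL}(\mathbb Q\|\mathbb M_{k'})\le C/B$ for both values of $k'$. Pinsker's inequality and the triangle inequality complete the proof. ∎
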